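# Nonparametric Testing under B-bits Quantization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression data must be stored or sent with few bits, tests have to be computed from rounded and averaged responses. Li, Liu, Xu and Shang (2024) built a smoothing spline test for this setting. Their main result is that the statistic is asymptotically normal under the null hypothesis and attains the minimax rate of testing once the budget $B$ is large enough. We derive both statements from one algebraic identity and four short lemmas, using only textbook limit theorems. The key point is that the diagonal of the statistic cancels against its variance estimator. The argument also gives more than the original result. It needs no fourth-moment condition, it identifies the limit law under local alternatives, and it lowers the sufficient number of stored values from order $n^{3/(4m+1)}$ to anything of larger order than $n^{2/(4m+1)}$.

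## 1. Introduction

A digital device keeps finitely many bits of each measurement, and often keeps only a summary of several measurements. The resulting rounding errors are neither centred nor independent of the noise. One therefore has to check that a test computed from such records retains its level and its power.

Two lines of work bear on this question. The first studies statistics under bit constraints, including one-bit compressive sensing (Boufounos and Baraniuk, 2008), quantized estimation over Sobolev ellipsoids (Zhu and Lafferty, 2018) and distributed testing (Szabó et al., 2022). The second studies quadratic statistics. General limit theorems for them were proved by Rotar' (1973) and de Jong (1987), and minimax rates of testing were found by Ingster (1993). Shang and Cheng (2017) and Liu et al. (2018) analysed spline and kernel tests of this type without quantization.

Li et al. (2024) connect the two lines. They work with the model
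$$
y_j=g_0(j/n)+\sigma\epsilon_j,\qquad j=1,\dots,n, \tag{1}
$$
where $\sigma>0$ is unknown and the $\epsilon_j$ are iid with mean zero and variance one. The hypothesis is $H_0:g_0=0$. Any other simple hypothesis reduces to this one by centring the responses before quantization.

Their main result consists of a null limit theorem and a power theorem, stated in their Sections 3.2 and 3.3. To our knowledge, theirs is the only earlier proof. For the null limit, they introduce an auxiliary quantizer, apply Stein's method of exchangeable pairs, and transfer the result to the actual quantizer and the estimated variance. For the power, they add a comparison with a quantized null sample, a five-term moment expansion and two Fourier lemmas. Quoting a general theorem on quadratic forms would replace only the Stein step.

This paper makes three contributions. First, it obtains both theorems from a single decomposition, in which the quantized data are centred at their own mean. The auxiliary quantizer, the exchangeable pair and the null sample are no longer needed. Second, it estimates the diagonal of the statistic and the variance estimator together. Their squared errors cancel, so the fourth-moment assumption disappears and rounding is handled by the triangle inequality. Third, it removes the term $(nch^2)^{-1}$ from the squared separation rate, which reduces the sufficient budget.

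The individual devices are classical. The Fourier diagonalization of periodic splines appears in Wahba (1990), Shang and Cheng (2017) and Li et al. (2024). The last of these also restricts to the event that no observation leaves the quantization range. Lemma 7 is an instance of the replacement method of Lindeberg (1922), as developed for polynomials by Rotar' (1973) and Mossel et al. (2010), and we prove it in full. Cancellation of squares between two variance estimators is familiar from lack-of-fit testing; see Dette (1999).

Section 2 recalls the procedure, Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

**Notation:** We write $\|g\|^2=\int_0^1g^2$ for a function and $\|\xi\|_2^2=E\xi^2$ for a random variable. For $v\in\mathbb R^c$ and a positive semidefinite matrix $M$, let $\|v\|_M^2=v^TMv/c$. In particular, $\|v\|_I^2=c^{-1}\sum_iv_i^2$. The relation $a_n\lesssim b_n$ means $a_n=O(b_n)$, the relation $a_n\asymp b_n$ means that this holds in both directions, and $a_n\gg b_n$ means $a_n/b_n\to\infty$. Limits are taken as $n\to\infty$, with the error law and the constants $\sigma,m,\rho$ fixed.

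## 2. Methodology

The procedure in this section is that of Li et al. (2024).

### 2.1 Review of Periodic Smoothing Splines

Fix $m\ge1$. For $\nu\in\mathbb Z$, put $e_\nu(x)=\exp(2\pi\sqrt{-1}\,\nu x)$. Let $w_\nu=|2\pi\nu|^{-2m}$ for $\nu\ne0$, and let $w_0=0$. The periodic Sobolev space $S^m$ consists of the real functions $g=\sum_{\nu\ne0}\beta_\nu e_\nu$ on $[0,1]$ with
$$
J(g)=\sum_{\nu\ne0}|2\pi\nu|^{2m}|\beta_\nu|^2<\infty .
$$
Its reproducing kernel and the iterate of that kernel are
$$
K(x,x')=\sum_\nu w_\nu e_\nu(x-x'),\qquad K^{\otimes2}(x,x')=\sum_\nu w_\nu^2e_\nu(x-x').
$$
Let $S^m_\rho=\{g\in S^m:J(g)\le\rho^2\}$. Its members satisfy $\|g'\|\le\rho$ and $\sup|g|\le c_s\rho$, where $c_s=(\sum_\nu w_\nu)^{1/2}$ is the Sobolev constant.

### 2.2 Two-Stage Quantization

Let $t_1<\dots<t_{k-1}$ be consecutive integer multiples of a mesh $q>0$, with $t_1<0<t_{k-1}$. (Li et al. denote the mesh by $C_k(t)$.) The first-stage quantizer $Q$ rounds each $y\in[t_1,t_{k-1}]$ up to a multiple of $q$. It sends smaller values to $\mu_1=t_1$ and larger values to $\mu_k=t_{k-1}+q$.

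For the second stage, split $\{1,\dots,n\}$ into consecutive blocks $G_1,\dots,G_c$ of integer size $\tilde n=n/c$. The values $Q(y_j)$, $j\in G_i$, are reduced to one multiple $z_i$ of $q$. All that we use about this step is that $z_i$ is a function of those values and that
$$
\Big|z_i-\frac1{\tilde n}\sum_{j\in G_i}Q(y_j)\Big|\le q. \tag{2}
$$
Each $z_i$ occupies $b=\lceil\log_2(k+2)\rceil$ bits, so $z=(z_1,\dots,z_c)^T$ occupies $B=cb$ bits.

### 2.3 B-bits Nonparametric Testing

For $\lambda>0$, let $\hat g$ minimize $c^{-1}\sum_i\{z_i-g(i/c)\}^2+\lambda J(g)$ over $S^m$, and put $h=\lambda^{1/(2m)}$. Define the $c\times c$ matrices
$$
\Sigma=\big[K(i/c,l/c)/c\big],\qquad \Omega=\big[K^{\otimes2}(i/c,l/c)/c\big],\qquad A=(\Sigma+\lambda I)^{-1}\Omega(\Sigma+\lambda I)^{-1}.
$$
The spline $\hat g$ is the combination of the functions $K(i/c,\cdot)$ with coefficient vector $c^{-1}(\Sigma+\lambda I)^{-1}z$. Hence $c\|\hat g\|^2=z^TAz$. The standardized statistic is
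$$
Z=\frac{z^TAz-\operatorname{tr}(A)\hat\tau^2}{s_c\hat\tau^2},\qquad s_c^2=2\sum_{i\ne l}A_{il}^2,\qquad \hat\tau^2=\frac{\sum_{j=2}^n\{Q(y_j)-Q(y_{j-1})\}^2}{2\tilde n(n-1)} .
$$
Here $\hat\tau^2$ is a rescaled difference estimator of the kind used by Rice (1984), and it takes $O(b+\log n)$ further bits. Its target is $\tau^2=\sigma^2/\tilde n$. The level-$\alpha$ test rejects $H_0$ when $|Z|\ge\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

## 3. Asymptotic Theory

### 3.1 Conditions and a Common Limit Theorem

Let $\mathcal T_n=\min\{t_1^2,t_{k-1}^2\}$. All our results rest on one condition.

**Condition (Q):** $h\to0$, $ch\to\infty$, and
$$
\text{(a)}\quad nP\big(\sigma|\epsilon_1|+c_s\rho>\sqrt{\mathcal T_n}\big)\to0,\qquad\qquad \text{(b)}\quad q^2\big\{nh^{1/2}+n(ch)^{-1}\big\}\to0 .
$$

Part (a) makes the quantization range wide enough to contain the data, and part (b) makes the mesh fine. By comparison, Li et al. assume $h\to0$, $ch\to\infty$, and
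$$
\mu_j^2\,P\big(\sigma|\epsilon_1|+c_s\rho>\sqrt{\mathcal T_n}\big)=o(1/n),\qquad j=1,k, \tag{3}
$$
$$
b\gg\log_2\sqrt{M_n},\qquad\text{where } M_n=\{nh^{1/2}+n(ch)^{-1}\}\mathcal T_n, \tag{4}
$$
$$
E\Big[\Big\{\tilde n^{-1}\sum_{j=1}^{\tilde n}Q(\epsilon_j)\Big\}^4\Big]=O(c^2n^{-2}). \tag{5}
$$
Display (3) is their Condition (B). Their proofs also use the conventions $\mathcal T_n\gtrsim1$ and $q^2\asymp\mathcal T_n4^{-b}$. These say that the range does not shrink and that its two endpoints have comparable size.

**Proposition 1.** *The assumptions of Li et al., with these conventions, imply Condition (Q). This remains true if (5) is dropped and (4) is weakened to $2^b\gg\sqrt{M_n}$.*

For a function $g$, let $\bar g\in\mathbb R^c$ be the vector of block means $\bar g_i=\tilde n^{-1}\sum_{j\in G_i}g(j/n)$. We measure the strength of the signal by
$$
D(g)=\Big(\frac{n}{\sigma^2s_c}\Big)^{1/2}\|\bar g\|_A .
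$$

**Theorem 2.** *Assume Condition (Q), and let $g_0\in S^m_\rho$ be allowed to depend on $n$. If $D(g_0)\to d<\infty$, then $Z\xrightarrow{d}N(d^2,1)$. If $D(g_0)\to\infty$, then $Z\to\infty$ in probability.*

Thus one number determines the limiting behaviour of the test, and this number does not involve the quantizer $Q$. The next two theorems are consequences.

### 3.2 Asymptotic Distribution under $H_0$

**Theorem 3.** *Assume Condition (Q). Under $H_0$, $Z\xrightarrow{d}N(0,1)$.*

By Proposition 1, this contains the null limit theorem of Li et al. It also shows that their moment condition (5) is unnecessary.

### 3.3 Asymptotic Power

Li et al. measure separation from $H_0$ by
$$
\|g\|_c^2=\frac1c\sum_{i=1}^cf(i/c)^2,\qquad\text{where } f(x)=\frac c2\int_{\max(x-1/c,\,0)}^{\min(x+1/c,\,1)}g(s)\,ds .
$$
Their separation rate $\delta_{n,c,\lambda}$ and our smaller rate $\delta_*$ are given by
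$$
\delta_{n,c,\lambda}^2=(nh^{1/2})^{-1}+\lambda+(nch^2)^{-1},\qquad \delta_*^2=(nh^{1/2})^{-1}+\lambda .
$$

**Theorem 4.** *Assume Condition (Q). For every $\eta>0$ there are constants $C_\eta$ and $N_\eta$ such that, whenever $c\ge N_\eta$,*
$$
\inf_{g\in S^m_\rho,\ \|g\|\ge C_\eta\delta_*}P_g(\text{reject }H_0)\ge1-\eta .
$$
*The same bound holds with the infimum taken over $g\in S^m_\rho$ satisfying $\|g\|_c\ge C_\eta\delta_{n,c,\lambda}$.*

The second assertion is the power theorem of Li et al., and the first improves it. To see the effect on the budget, take $\lambda\asymp n^{-4m/(4m+1)}$. Then $\delta_*\asymp n^{-2m/(4m+1)}$, which is the minimax rate of Ingster (1993), and $ch\to\infty$ becomes
$$
c\gg n^{2/(4m+1)} .
$$
The rate $\delta_{n,c,\lambda}$ reaches the minimax order only when $c\gtrsim n^{3/(4m+1)}$.

The rest of Condition (Q) costs $O(\log n)$ bits per stored value. Part (b) holds when $q\asymp n^{-1/2}$. Part (a) holds when $-t_1=t_{k-1}\asymp n^{1/2}$, because $E\epsilon_1^2<\infty$. With these choices, $B=c\{\log_2n+O(1)\}$. The exponent $2/(4m+1)$ agrees with the one found by Liu et al. (2018) for the number of unquantized random projections.

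## 4. Discussion

The level and the power of the $B$-bits spline test both follow from one decomposition of the statistic. The proof sees the quantizer only through its blockwise action and the size of its rounding errors, so it applies equally to rounding down or to the nearest grid point.

There are two limits to its scope. First, the cancellation uses the constant diagonal of $A$, which comes from periodicity and the equally spaced design. Second, the budget in Section 3.3 is sufficient for this particular scheme, and we claim no lower bound. The estimation bound, the linearity test and the adaptive test of Li et al. are separate results and are not treated here.

## References

Boufounos, P. T. and Baraniuk, R. G. (2008). 1-bit compressive sensing. *42nd Annual Conference on Information Sciences and Systems*, 16–21.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75, 261–277.

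Dette, H. (1999). A consistent test for the functional form of a regression based on a difference of variance estimators. *Annals of Statistics* 27, 1012–1040.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I, II, III. *Mathematical Methods of Statistics* 2.

Li, K., Liu, R., Xu, G. and Shang, Z. (2024). Nonparametric inference under B-bits quantization. *Journal of Machine Learning Research* 25(19), 1–68. arXiv:1901.08571.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15, 211–225.

Liu, M., Shang, Z. and Cheng, G. (2018). Nonparametric testing under random projection. arXiv:1802.06308.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171, 295–341.

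Rice, J. (1984). Bandwidth choice for nonparametric regression. *Annals of Statistics* 12, 1215–1230.

Rotar', V. I. (1973). Some limit theorems for polynomials of second order. *Teoriya Veroyatnostei i ee Primeneniya* 18, 527–534.

Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. *Journal of Machine Learning Research* 18, 3809–3845.

Szabó, B., Vuursteen, L. and van Zanten, H. (2022). Optimal high-dimensional and nonparametric distributed testing under communication constraints. arXiv:2202.00968.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM.

Zhu, Y. and Lafferty, J. (2018). Quantized nonparametric estimation over Sobolev ellipsoids. *Information and Inference* 7, 31–82.

## Appendix A. Structure of the Proofs

In Appendices A and B, Condition (Q) holds, $n$ is large, and $g_0\in S^m_\rho$ may depend on $n$.

Let $\bar y_i$ be the mean of the responses in $G_i$. By (Q)(a), all the $y_j$ lie in $[t_1,t_{k-1}]$ with probability tending to one. We may therefore alter the procedure outside this event without changing any limit. Set $Q(y)=y$ for $y\notin[t_1,t_{k-1}]$, and set $z_i=\bar y_i$ if $G_i$ contains such an observation. Each $z_i$ still depends only on its own block, and by (2) we now always have
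$$
|Q(y_j)-y_j|\le q,\qquad |z_i-\bar y_i|\le2q. \tag{6}
$$

Define
$$
\theta=Ez,\qquad Y=(z-\theta)/\tau,\qquad X_i=\tilde n^{-1/2}\sum_{j\in G_i}\epsilon_j .
$$
Since $\bar y=\bar g_0+\tau X$, (6) and (Q)(b) give
$$
\|\theta-\bar g_0\|_I\le2q,\qquad \max_i|Y_i-X_i|\le4q/\tau=o(h^{1/2}). \tag{7}
$$

Lemma 5 shows that $A$ has constant diagonal. We can thus write $A=s_cH+c^{-1}\operatorname{tr}(A)I$, where $H$ has zero diagonal and $2\sum_{i,l}H_{il}^2=1$. Substituting $z=\theta+\tau Y$ in the definition of $Z$ gives
$$
\frac{\hat\tau^2}{\tau^2}\,Z=Y^THY+\frac{\operatorname{tr}A}{s_c}\Big(\|Y\|_I^2-\frac{\hat\tau^2}{\tau^2}\Big)+\frac{\theta^TA\theta}{s_c\tau^2}+\frac{2\theta^TAY}{s_c\tau}. \tag{8}
$$
The proof consists of reading off these four terms.

- The first is asymptotically standard normal (Lemma 7).
- The second vanishes by cancellation (Lemma 8).
- The third is the signal, which Lemma 6 bounds from below.
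- The fourth is linear in $Y$ and is controlled by its variance.

## Appendix B. Useful Lemmas

Put $u_\nu=c^{-1/2}(e_\nu(i/c))_{i=1}^c$, and let $\mathcal N=\{\nu\in\mathbb Z:1\le|\nu|\le(2\pi h)^{-1}\}$ be the set of low frequencies.

**Lemma 5.** *The matrix $A$ is symmetric and circulant, and*
$$
0\le A\le I,\qquad \operatorname{tr}A\le h^{-1},\qquad h^{-1}\lesssim s_c^2\le2h^{-1}.
$$
*The vectors $u_\nu$, $\nu\in\mathcal N$, are orthonormal eigenvectors of $A$ with eigenvalues at least $1/9$.*

**Proof.** The vector $u_\nu$ depends only on $\nu$ modulo $c$, and $u_1,\dots,u_c$ form an orthonormal basis. We have $\Sigma=\sum_\nu w_\nu u_\nu u_\nu^*$ and $\Omega=\sum_\nu w_\nu^2u_\nu u_\nu^*$. Hence the symmetric matrix $A$ is circulant, and its eigenvalue at $u_r$ is
$$
\sum_{\nu\equiv r\ (\mathrm{mod}\ c)}p_\nu^2,\qquad\text{where } p_\nu=\frac{w_\nu}{\lambda+\sum_{l\in\mathbb Z}w_{\nu+lc}} .
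$$
The $p_\nu$ in one residue class sum to at most one, so $0\le A\le I$. Also $p_0=0$ and $p_\nu\le\min\{1,|2\pi h\nu|^{-2m}\}$, so
$$
\operatorname{tr}A=\sum_\nu p_\nu^2\le2\int_0^\infty\min\{1,(2\pi hx)^{-4}\}\,dx\le h^{-1}.
$$

Now let $\nu\in\mathcal N$. Since $ch\ge1$, we have $|\nu|<c/2$. The elements of $\mathcal N$ are therefore distinct modulo $c$, and
$$
\sum_{l\ne0}w_{\nu+lc}\le\sum_{l\ne0}|\pi lc|^{-2m}\le c^{-2m}\le\lambda\le w_\nu .
$$
Thus $p_\nu\ge1/3$, which gives the bound $1/9$. It follows that $h^{-1}\lesssim\operatorname{tr}A^2\le h^{-1}$. Finally, $s_c^2=2\operatorname{tr}A^2-2(\operatorname{tr}A)^2/c$, and the subtracted term is $o(h^{-1})$ because $ch\to\infty$. ∎

**Lemma 6.** *Every $g\in S^m_\rho$ satisfies $\|\bar g\|_A\ge\|g\|/6-2\rho h^m$.*

**Proof.** Let $v\in S^m$. On the cell $[(i-1)/c,i/c]$, the difference $|v-\bar v_i|$ is at most the integral of $|v'|$ over that cell. By the Cauchy–Schwarz inequality, the step function with values $\bar v_i$ is within $\|v'\|/c$ of $v$ in $L^2$. Hence
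$$
\big|\,\|\bar v\|_I-\|v\|\,\big|\le\|v'\|/c. \tag{9}
$$
Write $g=v+r$, where $v$ contains the frequencies in $\mathcal N$ and $r$ contains the others. Parseval's identity gives
$$
\|v'\|\le\|v\|/h,\qquad \|r\|\le\rho h^m,\qquad \|r'\|\le\rho h^{m-1}.
$$
Since $ch\ge2$, (9) yields $\|\bar v\|_I\ge\|v\|/2$ and $\|\bar r\|_I\le\frac32\rho h^m$.

The vector of block means of $e_\nu$ is a scalar multiple of $u_\nu$. So $\bar v$ lies in the span of $\{u_\nu:\nu\in\mathcal N\}$, and Lemma 5 gives
$$
\|\bar g\|_A\ge\tfrac13\|\bar v\|_I-\|\bar r\|_I\ge\tfrac16\big(\|g\|-\rho h^m\big)-\tfrac32\rho h^m .
$$
This implies the claim. ∎

**Lemma 7.** *$Y^THY\xrightarrow{d}N(0,1)$.*

**Proof.** Fix $\omega>0$. By truncating and standardizing, choose a bounded function $\psi$ such that $\psi(\epsilon_1)$ has mean zero and variance one, and $\|\psi(\epsilon_1)-\epsilon_1\|_2\le\omega$. Put $V_i=\tilde n^{-1/2}\sum_{j\in G_i}\psi(\epsilon_j)$. By (7), $\|Y_i-V_i\|_2\le\omega+o(1)$ and $\|Y_i\|_2\le1+o(1)$, uniformly in $i$.

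The pairs $(Y_i,V_i)$ are independent and centred. Hence the variables
$$
Y_iY_l-V_iV_l=(Y_i-V_i)Y_l+V_i(Y_l-V_l),\qquad i<l,
$$
are orthogonal, and each has norm at most $2\omega+o(1)$. Since $\sum_{i<l}(2H_{il})^2=1$, we get $\|Y^THY-V^THV\|_2\le2\omega+o(1)$. As $\omega$ is arbitrary, it suffices to prove the limit for $V^THV$.

Let $\kappa=\max\{3,E\psi(\epsilon_1)^4\}$. For independent $\xi_l$ with mean zero, variance one and $E\xi_l^4\le\kappa$, expanding the fourth power gives
$$
E\Big(\sum_la_l\xi_l\Big)^4\le\kappa\Big(\sum_la_l^2\Big)^2. \tag{10}
$$
In particular, $EV_i^4\le\kappa$.

Replace $V_1,\dots,V_c$ one at a time by independent standard normal variables $U_1,\dots,U_c$. Because $H_{ii}=0$, step $i$ changes the form from $F+LV_i$ to $F+LU_i$, where $(F,L)$ is independent of $(V_i,U_i)$ and
$$
L=2\sum_{l<i}H_{il}U_l+2\sum_{l>i}H_{il}V_l .
$$
Each row of the circulant matrix $H$ has squared length $1/(2c)$, so (10) gives $EL^4\le\kappa(2/c)^2$. The first two moments of $V_i$ and $U_i$ agree. By Taylor's formula, step $i$ therefore changes the characteristic function at $t$ by at most
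$$
\tfrac16|t|^3\,E|L|^3\,\big(E|V_i|^3+E|U_i|^3\big)\le|t|^3(2\kappa/c)^{3/2}.
$$
The total change over the $c$ steps tends to zero.

Finally, the eigenvalues $\gamma_r$ of $H$ satisfy $\sum_r\gamma_r=0$, $2\sum_r\gamma_r^2=1$ and $|\gamma_r|\le1/s_c$. By rotation invariance, $U^THU$ has the law of $\sum_r\gamma_r(U_r^2-1)$. Since $\sum_r|\gamma_r|^3\le1/s_c\to0$, Lyapunov's theorem completes the proof. ∎

**Lemma 8.** *We have $\hat\tau^2/\tau^2=1+o_p(1)$ and $\|Y\|_I^2-\hat\tau^2/\tau^2=o_p(h^{1/2})$.*

**Proof.** Define a seminorm $R$ on $\mathbb R^n$ by $R(v)^2=\sum_{j=2}^n(v_j-v_{j-1})^2/\{2(n-1)\}$. Then $\hat\tau/\tau=R(Q(y))/\sigma$. Let $S=n^{-1}\sum_j\epsilon_j^2$, which tends to one in probability by the law of large numbers. Expanding the squares gives
$$
\|X\|_I^2=S+\frac2n\sum_{i=1}^c\ \sum_{j,l\in G_i,\ j<l}\epsilon_j\epsilon_l,
$$
$$
R(\epsilon)^2=S+\frac1{n-1}\Big(S-\frac{\epsilon_1^2+\epsilon_n^2}2-\sum_{j=2}^n\epsilon_{j-1}\epsilon_j\Big).
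$$
The products $\epsilon_j\epsilon_l$, $j<l$, are orthonormal. The first display contains at most $n^2/c$ of them, and the second contains $n-1$. Hence both quantities equal $S+O_p(c^{-1/2})$, and both square roots equal $\sqrt S+O_p(c^{-1/2})$.

Next, $|g_0(j/n)-g_0((j-1)/n)|\le\|g_0'\|n^{-1/2}\le\rho n^{-1/2}$. Together with (6), (7) and the triangle inequality, this gives
$$
\big|\,\|Y\|_I-\|X\|_I\big|\le\frac{4q}\tau,\qquad \Big|\frac{\hat\tau}\tau-R(\epsilon)\Big|\le\frac{R(Q(y)-\sigma\epsilon)}\sigma\le\frac{2q+\rho n^{-1/2}}\sigma .
$$
Here $q/\sigma\le q/\tau=o(h^{1/2})$ and $n^{-1/2}\le c^{-1/2}=o(h^{1/2})$. So $\|Y\|_I$ and $\hat\tau/\tau$ both equal $\sqrt S+o_p(h^{1/2})$. Squaring proves the two claims. ∎

No rate for $S\to1$ is needed, because $S$ cancels. This is why condition (5) can be dropped.

## Appendix C. Proofs of the Main Theorems

**Proof of Proposition 1.** Since $\mu_1^2\ge\mathcal T_n\gtrsim1$, (3) implies (Q)(a). Since $M_n\gtrsim nh^{1/2}\ge ch\to\infty$, (4) implies $2^b\gg\sqrt{M_n}$. The quantity in (Q)(b) is of order $M_n4^{-b}$, which then tends to zero. ∎

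**Proof of Theorem 2.** The third term of (8) equals $D_*^2$, where $D_*=\{n/(\sigma^2s_c)\}^{1/2}\|\theta\|_A$. By the triangle inequality, Lemma 5, (7) and (Q)(b),
$$
|D_*-D(g_0)|\le2q\Big(\frac n{\sigma^2s_c}\Big)^{1/2}\lesssim\big(q^2nh^{1/2}\big)^{1/2}\to0 .
$$

The $Y_i$ are independent and centred with uniformly bounded variances, and $A^2\le A$. The fourth term of (8) therefore has mean zero and variance
$$
O\Big(\frac{\theta^TA^2\theta}{s_c^2\tau^2}\Big)=O\big(D_*^2/s_c\big),
$$
where $s_c\to\infty$. The second term is $o_p(1)$ by Lemma 8, because $\operatorname{tr}(A)/s_c\lesssim h^{-1/2}$. Thus (8) becomes
$$
\{1+o_p(1)\}\,Z=Y^THY+D_*^2+o_p(1+D_*).
$$
Both assertions now follow from Lemma 7 and Slutsky's theorem. ∎

**Proof of Theorem 3.** Under $H_0$ we have $D(g_0)=0$, so Theorem 2 applies with $d=0$. ∎

**Proof of Theorem 4.** We may assume $\eta<1$. Put
$$
a=\Phi^{-1}(1-\alpha/2)+\Phi^{-1}(1-\eta/2),\qquad C_\eta=\max\{24\rho,\ 15\sigma\sqrt a\}.
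$$
Let $g\in S^m_\rho$ satisfy $\|g\|\ge C_\eta\delta_*$. Since $h^m\le\delta_*$, Lemma 6 gives $\|\bar g\|_A\ge C_\eta\delta_*/12$. Using $s_c\le(2/h)^{1/2}$ and $nh^{1/2}\delta_*^2\ge1$, we obtain
$$
D(g)^2\ge\frac{C_\eta^2\,nh^{1/2}\delta_*^2}{144\sqrt2\,\sigma^2}\ge a .
$$

Suppose that, for infinitely many $n$, some such $g=g_n$ has rejection probability below $1-\eta$. Pass to a subsequence along which $D(g_n)^2$ converges in $[a,\infty]$. By Theorem 2, the rejection probability along this subsequence tends to a limit of at least $1-\eta/2$, a contradiction. The first assertion therefore holds for all large $n$, and hence for all large $c$, since $c\le n$.

For the second assertion, let $W_i=[(i-1)/c,(i+1)/c]\cap[0,1]$. The Cauchy–Schwarz inequality gives $f(i/c)^2\le\frac c2\int_{W_i}g^2$. Almost every point lies in at most two of the $W_i$, so $\|g\|_c\le\|g\|$. Since also $\delta_*\le\delta_{n,c,\lambda}$, the second set of alternatives is contained in the first. ∎

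**Remark.** The original power proof uses the estimate $\max_i|f(i/c)-\bar g_i|=O(1/n)$. This estimate can fail when $c=o(n)$, because the window defining $f(i/c)$ is centred at $i/c$ while the block $G_i$ ends there. For $g$ proportional to $\sin(2\pi x)$, the discrepancy is of order $1/c$. The proof above never compares the two vectors, so it establishes the stated power theorem without that estimate.
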